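# Dimension-free size of variance ratio tests for common trends

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variance ratio tests for the number of common stochastic trends, computed from the leading $K$ principal components of a series in a Hilbert space. Existing theory requires that there be at most $K$ trends. We first prove that, for Gaussian data with separable covariance, the leading score is stochastically more persistent than a single series, in every sample size and dimension. We then show that the bandwidth-free variance ratio test of "at least $d$ trends", with its usual critical value, has asymptotic size exactly $\alpha$. This holds for every $K$ when $d=1$, and for $K\ge C(d+\log(1/\alpha))$ in general. Given a kurtosis bound and a non-trend part that is small relative to the trends, the result is uniform over all dimensions and all trend covariances of rank at least $d$, including infinite rank. Power does depend on the dimension. With separable, short-memory Gaussian noise, the test is consistent when the dimension is $o(T^4)$ and can have no power when it is of larger order.

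**JEL codes:** C12, C32, C38.

**MSC 2020:** primary 62M10, 62H25; secondary 60E15, 62R10.

**Keywords:** cointegration, common trends, functional data, least favourable distribution, principal components, stochastic ordering, variance ratio.

## 1 Introduction

This paper concerns tests for the number $d_N$ of common stochastic trends in a time series with values in a Hilbert space. The approach of Chang et al. (2016) and Nielsen et al. (2023a,b) projects the series on its leading $K$ principal components and applies a finite-dimensional test to the scores. Nielsen et al. (2023b), henceforth NSS, call such tests asymptotically dimension invariant. Their preferred test, VR(2,1), needs no bandwidth and uses the critical values of Breitung (2002).

The theory behind these critical values assumes $d_N\le K$. The projection then retains every trend in the limit, so it does not matter that it was estimated. If $d_N>K$, the projection remains random in the limit, and it is selected using the same paths that are then tested. The scores are no longer Brownian motions, and their law depends on every eigenvalue of the long-run covariance. Yet this case must be covered if a rejection is to count as evidence that the number of trends is small, or even finite. A second question is whether dimension invariance, which is known for each fixed process, holds uniformly in the dimension.

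We obtain four results. First, for Gaussian data with any separable covariance, the cumulative periodogram of the leading score is stochastically smallest when the cross-sectional covariance has rank one (Theorem 3.1). This inequality is exact in finite samples.

Second, under a kurtosis bound and a signal-to-noise condition, the VR(2,1) test of $d_N\ge d$ has asymptotic size exactly $\alpha$, uniformly over Hilbert spaces and trend covariances (Theorem 4.1). Any $K$ will do for $d=1$. In general we need $K\ge C(d+\log(1/\alpha))$, where $C$ is an absolute constant. Thus $K$ depends on the hypothesis being tested and not on the true number of trends.

Third, for separable Gaussian noise, the critical dimension for consistency is of order $T^4$ (Theorem 4.2). Fourth, for a fixed linear process and $K$ as above, the top-down procedure selects $\min\{d_N,d_{\max}\}$ with limiting probability at least $1-\alpha$ (Theorem 5.1). It needs neither finiteness of $d_N$, nor a correct upper bound $d_{\max}$, nor any eigenvalue condition.

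### Comparisons with existing work

First, the top-down procedures in the papers cited above require $d_{\max}\ge d_N$. NSS obtain such a bound from a preliminary sequence of stationarity tests, which needs a bandwidth and $d_N<\infty$. They also impose nonzero eigenvalues and an eigenvalue gap on the stationary part. We keep their statistic and critical values and drop these conditions. The price is a larger $K$ when $d\ge2$.

Second, Antognini and Sohl-Dickstein (2018) and Onatski and Wang (2021) show that the principal components of integrated data approach cosines when the effective rank diverges. Hamilton et al. (2026) propose a way to avoid the resulting spurious factors. That limit excludes a fixed trace-class covariance, for which the scores stay random. Our inequalities need no effective rank condition, and our limit theory covers finite rank, diverging effective rank and everything in between.

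Third, the high-dimensional tests of Onatski and Wang (2018) and Bykhovskaya and Gorin (2022) concern vector autoregressions with dimension proportional to $T$ and few cointegrating relations. Our size result has no autoregressive structure and no restriction on the dimension.

The proof of Theorem 3.1 uses two known devices. One is conditioning on the leading singular triple, as in Kac–Rice calculations (e.g., Taylor et al., 2016). The other is the combination of log-concavity and sign symmetry from Anderson (1955) and Das Gupta et al. (1964). What is new, as far as we know, is that the conditional drift of the leading score along suitable paths of covariances has a sign determined by that argument. Theorem 3.2 is a counterpart, for principal components, of the oversampling bounds in Halko et al. (2011).

Section 2 describes the model and the statistic, and Section 3 gives the finite-sample inequalities. Section 4 treats size and power, Section 5 treats sequential testing, and Section 6 concludes. The appendices contain notation, auxiliary results and proofs.

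## 2 Stochastic trends and variance ratios in Hilbert space

We observe, in a real separable Hilbert space $\mathcal H$,

$$Y_t=\zeta_1+\zeta_2t+\sum_{s=1}^t\xi_s+\nu_t,\qquad t=1,\dots,T.\tag{2.1}$$

The $\xi_t$ are iid with mean zero and covariance operator $\Lambda$, whose eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$. The number of trends is $d_N=\operatorname{rank}\Lambda\in\{0,1,\dots,\infty\}$.

The main example is the *linear process* $\Delta Y_t=\zeta_2+\sum_{j\ge0}\Phi_j\epsilon_{t-j}$, where the $\epsilon_t$ are iid and centred, $\mathbb E\|\epsilon_t\|^4<\infty$ and $\sum_j j^2\|\Phi_j\|<\infty$. It satisfies (2.1) with $\xi_t=\sum_j\Phi_j\epsilon_t$, a random $\zeta_1$, and a stationary linear process $\nu_t$ with absolutely summable coefficients (NSS, Section 2).

Let $\Pi_T$ be the projection of $\mathbb R^T$ that removes an intercept and a linear trend, or only an intercept if $\zeta_2=0$ is maintained. Unless stated otherwise, our results cover both cases. Define

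$$\mathbf Yv=T^{-1}\Pi_T(\langle Y_t,v\rangle)_{t\le T},\qquad \widehat M=\mathbf Y\mathbf Y^*,\qquad \Gamma_T=T^{-2}\Pi_T(\min\{s,t\})_{s,t\le T}\Pi_T.$$

The eigenvectors of $\widehat M$ are the normalized principal component scores. Let $\widehat P$ project on the first $K$ of them, omitting any with eigenvalue zero and breaking ties arbitrarily. Let $\hat\theta_1\ge\hat\theta_2\ge\cdots$ be the eigenvalues of $\Gamma_T^{1/2}\widehat P\Gamma_T^{1/2}$. With $\mathcal F$ denoting either the sum or the maximum, and $1/0=\infty$, the statistic is

$$S_{d,K}=\mathcal F(1/\hat\theta_1,\dots,1/\hat\theta_d).\tag{2.2}$$

**Remark 2.1.** This is the VR(2,1) statistic of NSS with zero bandwidths. If $\mathsf S$ is the partial summation matrix, then $(\mathsf{SS}')_{st}=\min\{s,t\}$ and $(\mathsf S'\mathsf S-\mathsf{SS}')_{st}=T+1-s-t$. Hence $T^2\Gamma_T=\Pi_T\mathsf S'\mathsf S\Pi_T$, and the $1/\hat\theta_j$ are their normalized generalized eigenvalues. The matrix $\Gamma_T$ thus both defines the test and gives the covariance of an adjusted random walk.

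Let $\Pi$ and $\Gamma$ be the limits of $\Pi_T$ and $\Gamma_T$ on $L^2[0,1]$ (Appendix A). Then $\Gamma$ is the covariance operator of demeaned or detrended Brownian motion, and it is injective on $\operatorname{ran}\Pi$. Its eigenvalues are $\gamma_k=(\pi k)^{-2}$ in the demeaned case. By interlacing, both cases satisfy

$$(\pi(k+1))^{-2}\le\gamma_k\le(\pi k)^{-2}.\tag{2.3}$$

For a subspace $\mathcal U$ with projection $P_{\mathcal U}$, let $\theta_j(\mathcal U)$ be the $j$th largest eigenvalue of $\Gamma^{1/2}P_{\mathcal U}\Gamma^{1/2}$. It increases with $\mathcal U$ and is at most $\gamma_j$. Let $W_1,W_2,\dots$ be iid $N(0,\Gamma)$, let $\mathcal W_d=\operatorname{span}\{W_1,\dots,W_d\}$, and put

$$S_d^0=\mathcal F\big(1/\theta_1(\mathcal W_d),\dots,1/\theta_d(\mathcal W_d)\big),\qquad s_d=\mathcal F(1/\gamma_1,\dots,1/\gamma_d).$$

The usual critical value $c_{d,\alpha}$ is the $(1-\alpha)$-quantile of $S_d^0$. By Lemma A.3, $S^0_d$ has no atoms and $c_{d,\alpha}>s_d$.

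## 3 Persistence of principal components

In this section $\Gamma=\operatorname{diag}(\gamma_1\ge\dots\ge\gamma_n>0)$ and $\Lambda=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_p\ge0)\ne0$ are arbitrary, and

$$X=\Gamma^{1/2}Z\Lambda^{1/2},\tag{3.1}$$

where $Z$ is an $n\times p$ matrix of iid standard normal variables. Any centred Gaussian matrix with separable covariance takes this form in suitable orthonormal bases.

### 3.1 The leading component

Let $u_\Lambda$ be the leading left singular vector of $X$, which is almost surely unique up to sign. For a unit vector $u$, let $F(u)=(\sum_{i\le k}u_i^2)_{k\le n}$. For a demeaned random walk, the temporal eigenvectors are cosines of increasing frequency, so $F$ is the normalized cumulative periodogram.

We write $A\le_{\rm st}B$ if $\mathbb E\phi(A)\le\mathbb E\phi(B)$ for all bounded, coordinatewise nondecreasing $\phi$. We call $\Lambda^\dagger$ *flatter* than $\Lambda$ if $\lambda_j=r_j\lambda_j^\dagger$ for some $r_1\ge r_2\ge\dots\ge0$. Every spectrum is flatter than $\Lambda_0=\operatorname{diag}(1,0,\dots,0)$, for which $u_{\Lambda_0}$ is a single normalized $N(0,\Gamma)$ series.

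**Theorem 3.1.** *In (3.1), the following hold for all $n$, $p$, $\Gamma$ and $\Lambda$.*

*(i) $F(u_{\Lambda_0})\le_{\rm st}F(u_\Lambda)\le_{\rm st}F(u_{I_p})$.*

*(ii) If $\Lambda^\dagger$ is flatter than $\Lambda$, then $u_\Lambda'\Gamma u_\Lambda\le_{\rm st}u_{\Lambda^\dagger}'\Gamma u_{\Lambda^\dagger}$.*

The first inequality in (i) is the one that controls size. Take any test that is calibrated for a single $N(0,\Gamma)$ series and rejects for small values of a nondecreasing function of $F$. It keeps its level when applied to the leading score, whatever the cross-sectional covariance. Since $\hat\theta_1\ge\hat u'\Gamma_T\hat u$ for the leading score $\hat u$, Remark 2.1 gives the following.

**Corollary 3.1.** *Suppose that (2.1) holds in $\mathbb R^p$ with Gaussian $\xi_t$, $\Lambda\neq0$ and $\nu_t=0$. For all $T\ge3$, $p$ and $K$, the statistic $S_{1,K}$ is stochastically no larger than the same statistic for a scalar Gaussian random walk.*

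### 3.2 Several components

For several components we use a concentration bound. It says that a vector orthogonal to the first $2m$ scores cannot be very persistent, however unequal the eigenvalues of $\Lambda$ are.

**Theorem 3.2.** *In (3.1), suppose that $\gamma_k\le k^{-2}$ for all $k$ and $\operatorname{rank}\Lambda\ge m\ge1$. With probability at least $1-2e^{-m/8}$, every $u$ with $\|u\|\le1$ and $\|X'u\|\le\sigma_{2m+1}(X)$ satisfies*

$$u'\Gamma u\le(30/m)^2 .$$

*Here $\sigma_j$ denotes the $j$th largest singular value.*

## 4 Size and power in arbitrary dimension

### 4.1 Size

We consider the composite testing problem

$$H_0:\ d\le d_N\le\infty\qquad\text{vs}\qquad H_1:\ d_N<d.$$

Under $H_0$, the number $\tau=\sum_{j\ge d}\lambda_j$ is positive. Let $D$ multiply the $j$th eigenvector of $\Lambda$ by $\min\{1,(\tau/\lambda_j)^{1/2}\}$ for $j<d$, and let it be the identity on the orthogonal complement of these vectors. This operator appears only in the assumption and the proofs. It allows the first $d-1$ trends to be arbitrarily stronger than the rest. For $d=1$ we have $D=I$.

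**Assumption 1.** Fix $\kappa\ge3$ and a nonnegative sequence $\varepsilon_T\to0$. The class $\mathcal P_T(d)$ consists of all models (2.1), in any separable Hilbert space, such that $d_N\ge d$ and

$$\mathbb E\|D\xi_1\|^4\le\kappa\,(\mathbb E\|D\xi_1\|^2)^2,\qquad T^{-2}\sum_{t=1}^T\mathbb E\|D\nu_t\|^2\le\varepsilon_T\,\mathbb E\|D\xi_1\|^2 .$$

The sequence $\nu_t$ need not be stationary or independent of the trends. Every fixed linear process with $d_N\ge d$ satisfies Assumption 1 for some $\kappa$ and some $\varepsilon_T=O(1/T)$.

**Theorem 4.1.** *Fix $\alpha\in(0,1/2]$ and $1\le d\le K$. Suppose that either (a) $d=1$, or (b) $m=\lfloor(K-d+1)/2\rfloor$ satisfies*

$$m\ge8\log(2/\alpha)\qquad\text{and}\qquad\Big(\frac{30}{\pi m}\Big)^2<\gamma_d\Big(1-\frac{s_d}{c_{d,\alpha}}\Big).$$

*Then*

$$\lim_{T\to\infty}\ \sup_{\mathrm P\in\mathcal P_T(d)}\mathrm P(S_{d,K}>c_{d,\alpha})=\alpha .$$

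*There is an absolute constant $C$ such that (b) holds whenever $K\ge C(d+\log(1/\alpha))$.*

The case of exactly $d$ trends is therefore least favourable in the whole of $H_0$.

**Remark 4.1.** Since $K\ge d$ is necessary, the linear dependence on $d$ cannot be improved in order. The constants are crude, however. For $d=2$, condition (b) already asks for more than a hundred components. For $d\ge2$, the theorem does not cover the choice $K=d+2$ recommended by NSS.

### 4.2 Power

When the dimension grows, selection can make the scores of a stationary series look like trends. We locate the dimension at which this happens in the following model.

**Assumption 2.** In $\mathbb R^p$, $Y_t=\zeta_1+\zeta_2t+\sum_{j=1}^qf_{jt}a_j+\nu_t$. The factors $f_{jt}$ and loadings $a_j$ are arbitrary but independent of $\{\nu_t\}$. The process $\nu_t$ is centred Gaussian with $\mathbb E\nu_s\nu_t'=\beta_{s-t}\Omega$, where $\Omega$ is positive definite. The scalar sequence $\beta$ satisfies $\sum_jj^2|\beta_j|<\infty$ and has a strictly positive spectral density. Everything except $q$ and $\beta$ may change with $T$.

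**Theorem 4.2.** *Suppose that Assumption 2 holds, and fix $q<d\le K$.*

*(i) If $p/T^4\to0$, then $S_{d,K}\to\infty$ in probability.*

*(ii) Consider the demeaned case with $q=0$, $\Omega=I_p$, $\beta_0=1$, $\beta_{\pm1}\in(0,1/2)$ and $\beta_j=0$ otherwise. If $p/T^4\to\infty$, then $1/\hat\theta_j\le\pi^2(j+1)^2+o_{\mathrm P}(1)$ for $j\le K$.*

In (ii), $S_{1,K}\le4\pi^2+o_{\mathrm P}(1)$, whereas the 5% critical value is close to 100 (Breitung, 2002). The test then has limiting power zero against a panel of independent MA(1) series.

## 5 Determination of the number of trends

Fix any finite $d_{\max}$. For each $d\le d_{\max}$, choose $K(d)\ge d$ satisfying (a) or (b) in Theorem 4.1. The top-down estimate $\hat d$ is the largest $d\le d_{\max}$ with $S_{d,K(d)}\le c_{d,\alpha}$, or zero if there is none.

**Theorem 5.1.** *Let $Y_t$ be a fixed linear process as in Section 2, with $0\le d_N\le\infty$, and put $d^*=\min\{d_N,d_{\max}\}$. For $\alpha\in(0,1/2]$,*

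$$\mathrm P(\hat d>d^*)\to0\qquad\text{and}\qquad\limsup_{T\to\infty}\mathrm P(\hat d<d^*)\le\alpha .$$

**Remark 5.1.** The outcome $\hat d=d_{\max}$ should be read as "$d_{\max}$ or more". Any smaller outcome is an upper confidence bound on $d_N$. In particular, it rejects the hypothesis of infinitely many trends at asymptotic level $\alpha$.

## 6 Conclusion

For separable Gaussian data, selecting the leading principal component can only increase persistence, in the stochastic order. Under Assumption 1, the usual variance ratio critical values are valid in every dimension and for any number of trends under the null. This holds for every $K$ when $d=1$, and for $K$ proportional to $d$ at a fixed level otherwise. In the separable Gaussian model, power is retained in dimensions of smaller order than $T^4$. We expect the size result to hold for every $K\ge d$, but we have not proved this for $d\ge2$.

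## Appendix A: Notation and auxiliary results

We write $\mu_j(A)$ and $\sigma_j(A)$ for the decreasingly ordered eigenvalues and singular values of $A$, padded with zeros. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_F$. Inequalities between vectors are coordinatewise. The order $\le_{\rm st}$ is preserved under weak limits (Kamae et al., 1977), and by approximation it suffices to check it for smooth $\phi$.

We identify $x\in\mathbb R^T$ isometrically with the step function equal to $T^{1/2}x_t$ on $((t-1)/T,t/T]$. We extend $\Pi_T$ to $L^2[0,1]$ as the projection that removes the step versions of the regressors. Then $\|\Pi_T-\Pi\|\to0$ and $\|\Gamma_T-\Gamma\|_F\to0$.

We use three Gaussian inequalities, in which $Z$, $g$ and $h$ are independent with iid standard normal entries. First, an $L$-Lipschitz function $f$ of such entries has variance at most $L^2$ and satisfies $\mathrm P(f\ge\mathbb Ef+Lx)\le e^{-x^2/2}$ for $x\geq0$. Second (Gordon, 1985; Halko et al., 2011, Proposition 10.1),

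$$\mathbb E\|AZB\|\le\|A\|\|B\|_F+\|A\|_F\|B\|.\tag{A.1}$$

Third, let $\mathcal T$ be a compact subset of the sphere of radius $r$, and let $B$ be diagonal with $\|B\|=1$. Then

$$\mathbb E\min_{w\in\mathcal T}\|BZ'w\|\ge r(\|B\|_F^2-1)^{1/2}-\mathbb E\max_{w\in\mathcal T}h'w.\tag{A.2}$$

To obtain (A.2), compare the processes $w'Zv$ and $rg'v+h'w$, where $v$ ranges over the image of the unit ball under $B$. The first has increment variance $r^2\|v-\tilde v\|^2+(v'\tilde v)\|w-\tilde w\|^2$. This is at most the increment variance of the second, with equality if $w=\tilde w$. Under these conditions, Gordon's (1985) comparison theorem states that $\mathbb E\min_w\max_v$ is at least as large for the first process as for the second. Finally, $(\mathbb E\|Bg\|)^2\ge\|B\|_F^2-1$ by the variance bound.

**Lemma A.1.** *Let $A$ be diagonal with strictly increasing entries, and let $u$ be a unit vector with no zero coordinate. There is an orthonormal basis $U_\perp$ of $u^\perp$ such that $U_\perp'AU_\perp$ is diagonal, $U_\perp'Au>0$, and $U_\perp'Ju\ge0$ for every diagonal $J$ with nondecreasing entries.*

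*Proof.* Let $e$ be a unit eigenvector, with eigenvalue $a$, of the compression of $A$ to $u^\perp$. Then $(A-a)e=\delta u$, where $\delta=e'Au$. If $\delta=0$, then $e$ is a coordinate vector up to sign, which contradicts $e\perp u$. We may thus choose the sign of $e$ so that $\delta>0$.

Since $\delta u_k\ne0$, we have $A_{kk}\ne a$ and $e_k=\delta u_k/(A_{kk}-a)$. Choose $c$ such that $J_{kk}\le c$ when $A_{kk}<a$, and $J_{kk}\ge c$ when $A_{kk}>a$. Then

$$e'Ju=e'(J-c)u=\delta\sum_ku_k^2\,\frac{J_{kk}-c}{A_{kk}-a}\ge0.\qquad\square$$

The next lemma describes all possible limits under $H_0$. The term $\lambda_0\Gamma$ collects the mass that escapes into small eigenvalues, as in Kingman's (1978) compactification of ranked sequences.

**Lemma A.2.** *Take any sequence of models in $\mathcal P_T(d)$, scaled so that $\tau=1$, and let $\widetilde M=\mathbf YD^2\mathbf Y^*$. Every subsequence has a further subsequence along which $\widetilde M$ converges in distribution, in the Hilbert–Schmidt norm, to*

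$$M=\sum_{j\ge1}\lambda_jW_j\otimes W_j+\lambda_0\Gamma.\tag{A.3}$$

*Here $\lambda_1\ge\lambda_2\ge\dots\ge0$ and $\lambda_0\ge0$ are constants with $\lambda_0+\sum_{j\ge d}\lambda_j=1$.*

*Proof.* Let $\lambda_{j,T}$ be the ordered eigenvalues of the covariance of $D\xi_1$. They are at most one, and $\sum_{j\ge d}\lambda_{j,T}=1$, so their total is at most $d$. Pass to a subsequence with $\lambda_{j,T}\to\lambda_j$ for every $j$. Set $\lambda_0=1-\sum_{j\ge d}\lambda_j$, which is nonnegative by Fatou's lemma.

Fix $N\ge d$ and write $\widetilde M=A_T+B_T$, where $A_T$ is formed from the first $N$ eigen-coordinates of $D\xi_t$ and $B_T$ from the rest. We may take $\nu_t=0$ here, because its contribution to $\mathbf YD$ has expected squared Hilbert–Schmidt norm at most $d\varepsilon_T$.

Fourth moments are bounded, so Donsker's theorem for triangular arrays gives $A_T\Rightarrow\sum_{j\le N}\lambda_jW_j\otimes W_j$. Let $R_t$ be the partial sums of the remaining coordinates. The diagonal and off-diagonal terms of $\langle R_s,R_t\rangle$ are uncorrelated, which gives

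$$\operatorname{Var}\big(T^{-1}\langle R_s,R_t\rangle\big)\le\frac{\kappa d^2}{T}+2\sum_{j>N}\lambda_{j,T}^2\le\frac{\kappa d^2}{T}+\frac{2d^2}{N}.$$

The same bound therefore holds for $\mathbb E\|B_T-\mathbb EB_T\|_F^2$. Moreover, $\mathbb EB_T=(\sum_{j>N}\lambda_{j,T})\Gamma_T\to(\lambda_0+\sum_{j>N}\lambda_j)\Gamma$. Letting $T\to\infty$ and then $N\to\infty$ proves the claim (Billingsley, 1999, Theorem 3.2). $\square$

**Lemma A.3.** *The variable $S_d^0$ has no atoms, $c_{d,\alpha}>s_d$ for $\alpha\in(0,1)$, and $\inf_{d\ge1}c_{d,1/2}/s_d>1$.*

*Proof.* In the eigenbasis of $\Gamma$, write $(W_1,\dots,W_d)=\Gamma^{1/2}Z$. The $1/\theta_j(\mathcal W_d)$ are the eigenvalues of $H^{-1}G$, where $G=Z'\Gamma Z$ and $H=Z'\Gamma^2Z$. The event $S_d^0=c$ implies $\det(G-cH)=0$ for the maximum, and $\det(H)\{\operatorname{tr}(H^{-1}G)-c\}=0$ for the sum.

Condition on all rows of $Z$ except $d$ rows $k$ with $1/\gamma_k>c$. Both expressions are polynomials in these $d$ rows. If the rows equal $xI_d$ and $x\to\infty$, the eigenvalues of $H^{-1}G$ tend to the corresponding $1/\gamma_k$. So neither polynomial vanishes identically, and there are no atoms. Since $S_d^0\ge s_d$, it follows that $c_{d,\alpha}>s_d$.

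It remains to show that $\mathrm P(S_d^0\ge1.01s_d)\to1$ as $d\to\infty$. Multiply $\Gamma$ by $\pi^2$, and put $q=\lceil d/100\rceil$ and $A=\operatorname{diag}(\gamma_k^{1/2})_{k>d-q}$. The null space of the first $d-q$ rows of $Z$ is independent of the other rows. Hence $\mathcal W_d$ contains the range of $AZ^\circ$, where $Z^\circ$ is standard Gaussian with $q$ columns. Cauchy interlacing gives

$$\sum_{j=d-q+1}^d\theta_j(\mathcal W_d)\le\sum_{j=1}^q\theta_j(\operatorname{ran}AZ^\circ)\le\frac{\|A^2Z^\circ\|_F^2}{\sigma_q(AZ^\circ)^2}.$$

By (2.3) and Chebyshev's inequality, the numerator is $(1+o_{\mathrm P}(1))\,q/\{3(0.99d)^3\}$. Now apply (A.2) to the unit sphere of $\mathbb R^q$ and finite truncations of $A/\|A\|$. Together with concentration, it gives

$$\sigma_q(AZ^\circ)\ge(\|A\|_F^2-\|A\|^2)^{1/2}-\|A\|\big(q^{1/2}+O_{\mathrm P}(1)\big)\ge(0.9-o_{\mathrm P}(1))\,d^{-1/2}.$$

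With probability tending to one, the average of these $q$ values of $\theta_j(\mathcal W_d)$ is thus at most $0.43d^{-2}$, which is below $\gamma_d/2$ for large $d$. Their reciprocals then sum to at least $2q/\gamma_d$. So $S_d^0\ge2s_d$ for the maximum, and $S_d^0\ge s_d+q/\gamma_d\ge1.01s_d$ for the sum. $\square$

## Appendix B: Proofs of theorems

### B.1 Proof of Theorem 3.1

The cases $n=1$ and $p=1$ are trivial. The largest singular value of $X$ is almost surely simple, so the law of $F(u_\Lambda)$ is continuous in $(\Gamma,\Lambda)$. We may therefore assume that the entries of $\Gamma$, $\Lambda$ and $\Lambda^\dagger$ are positive and strictly decreasing. In (ii), this is achieved by replacing $r_j$ with $r_j+\epsilon$ and $\lambda_j^\dagger$ with $\lambda_j^\dagger+\epsilon/j$.

*Step 1: the paths.* Let $X_s=\Gamma^{1/2}Z\Lambda_s^{1/2}$ and $H=\dot\Lambda_s\Lambda_s^{-1}$, where the dot denotes $d/ds$. The derivative of $X_sX_s'$ is $X_sHX_s'$. Let $u_s$ be the leading left singular vector.

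For (i), take $\Lambda_s=(\Lambda^{-1}+sI)^{-1}$ for $s>-1/\lambda_1$, so that $H=-\Lambda_s$. Up to scale, this path runs from $\Lambda_0$ through $\Lambda$ to $I_p$. Let $\Psi(u)=\phi(F(u))$, with $\phi$ smooth and nondecreasing. Then $\nabla\Psi=2Ju$, where $J$ is diagonal with nonincreasing entries $J_{kk}=\sum_{l\ge k}\partial_l\phi$.

For (ii), take $\Lambda_s=\Lambda^{1-s}(\Lambda^\dagger)^s$ for $s\in[0,1]$, so that $H=\operatorname{diag}(-\log r_j)$ has nondecreasing entries. Let $\Psi(u)=\phi(u'\Gamma u)$. Then $\nabla\Psi=2Ju$, where $J$ is a nonnegative multiple of $\Gamma$.

In both cases $\Lambda_s$ has strictly decreasing entries, and it suffices to show that $\mathbb E\Psi(u_s)$ is nondecreasing in $s$.

*Step 2: a change of variables.* Let $(\sigma,u,v)$ be the leading singular triple of $X=X_s$. Let $U_\perp$ and $V_\perp$ be orthonormal bases of $u^\perp$ and $v^\perp$. Then

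$$X=\sigma uv'+U_\perp RV_\perp',\qquad\|R\|<\sigma.$$

In the bases $(u,U_\perp)$ and $(v,V_\perp)$, the upper left block of $dX$ is $d\sigma$. The lower right block is $dR$ plus terms in $du$ and $dv$. The off-diagonal blocks, written as columns, are $\sigma U_\perp'du-RV_\perp'dv$ and $\sigma V_\perp'dv-R'U_\perp'du$. Lebesgue measure is therefore a constant multiple of $\rho_\sigma(R)\,d\sigma\,du\,dv\,dR$, where

$$\rho_\sigma(R)=\det\begin{pmatrix}\sigma I&-R\\-R'&\sigma I\end{pmatrix}1_{\{\|R\|<\sigma\}}=\sigma^{|n-p|}\prod_{i=1}^{\min\{n,p\}-1}\big(\sigma^2-\sigma_i(R)^2\big)\,1_{\{\|R\|<\sigma\}}.\tag{B.1}$$

The function $\rho_\sigma$ is log-concave in $R$, because $\log\det$ is concave on positive definite matrices. It is Lipschitz, because it vanishes on the boundary of its support. It is unchanged when a row or a column of $R$ changes sign. Where it is positive,

$$\nabla\log\rho_\sigma(R)=-2(\sigma^2I-RR')^{-1}R.$$

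*Step 3: differentiation.* The gap $\sigma^2-\|R\|^2$ is a factor in (B.1). Hence $\mathbb E[(1+\sigma^2)/(\sigma^2-\|R\|^2)]$ is bounded, locally uniformly in $s$. Almost surely, the reciprocal of the gap is therefore locally integrable in $s$. Since the gap is locally Lipschitz in $s$, it never vanishes.

So $u_s$ can be chosen continuously differentiable, and the perturbation formula for a simple eigenvector gives

$$\dot u=\sigma U_\perp(\sigma^2I-RR')^{-1}Rb,\qquad b=V_\perp'Hv.$$

With $a=U_\perp'Ju$, we obtain

$$\frac{d}{ds}\Psi(u_s)=-\sigma\,a'\{\nabla\log\rho_\sigma(R)\}\,b.\tag{B.2}$$

The same moment bound justifies Fubini's theorem. It thus suffices to show that (B.2) has nonnegative expectation for each fixed $s$.

*Step 4: integration over $R$.* Fix $(\sigma,u,v)$, where $u$ and $v$ have no zero coordinates. Choose $U_\perp$ by applying Lemma A.1 to $(\Gamma^{-1},u)$, and $V_\perp$ by applying it to $(\Lambda_s^{-1},v)$. Then $A=U_\perp'\Gamma^{-1}U_\perp$ and $B=V_\perp'\Lambda_s^{-1}V_\perp$ are diagonal, and

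$$x=A^{-1}U_\perp'\Gamma^{-1}u>0,\qquad y=B^{-1}V_\perp'\Lambda_s^{-1}v>0.$$

The off-diagonal blocks of $\Gamma^{-1}\Gamma=I$ and $\Lambda_s^{-1}\Lambda_s=I$ give

$$U_\perp'\Gamma u=-(u'\Gamma u)\,x,\qquad V_\perp'\Lambda_sv=-(v'\Lambda_sv)\,y.\tag{B.3}$$

The density of $X$ is proportional to $\exp\{-\frac12\operatorname{tr}(\Gamma^{-1}X\Lambda_s^{-1}X')\}$. Up to terms not involving $R$, the trace equals

$$\operatorname{tr}\{A(R+\sigma xy')B(R+\sigma xy')'\}.$$

Let $N$ have independent $N(0,1/(A_{ii}B_{jj}))$ entries, and define $G(Q)=\mathbb E\rho_\sigma(Q+N)$. Since $\rho_\sigma$ is Lipschitz, $\nabla G(Q)=\mathbb E\nabla\rho_\sigma(Q+N)$. The conditional expectation of (B.2) given $(\sigma,u,v)$ is consequently

$$-\frac{\sigma}{G(Q)}\,a'\,\nabla G(Q)\,b,\qquad Q=-\sigma xy'.\tag{B.4}$$

*Step 5: the sign.* The function $G$ is smooth and positive. It is log-concave, being a convolution of log-concave functions (Prékopa, 1973). It is also unchanged when a row or a column of $Q$ changes sign.

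Multiplying one row of $Q$ by a scalar $t$ therefore makes $G$ an even log-concave function of $t$, whose derivative at $t=1$ is nonpositive. The same holds for a column. At $Q=-\sigma xy'$, with $x>0$ and $y>0$, this says

$$\nabla G(Q)\,y\ge0\qquad\text{and}\qquad x'\nabla G(Q)\ge0.\tag{B.5}$$

In (i), $b$ is a positive multiple of $y$ by (B.3), and $a\le0$ by Lemma A.1. In (ii), $a$ is a nonpositive multiple of $x$ by (B.3), and $b\ge0$ by Lemma A.1. In both cases, (B.5) shows that (B.4) is nonnegative. $\square$

### B.2 Proof of Theorem 3.2

The claim is trivial for $m\le5$, so let $m\ge6$. Scale $\Lambda$ so that $\lambda_m=1$. Put $L=\sum_{j>m}\lambda_j$ and $\Theta=m+L$.

Setting the first $m$ rows and columns of $X$ to zero changes it by a matrix of rank at most $2m$. So $\sigma_{2m+1}(X)$ is at most the norm of the remaining block. This norm is $m^{-1}$-Lipschitz in $Z$. By (A.1), its mean is at most $(L^{1/2}+m^{1/2})/m\le(2\Theta)^{1/2}/m$. Hence, with probability at least $1-e^{-m/8}$,

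$$m\,\sigma_{2m+1}(X)\le(2\Theta)^{1/2}+m^{1/2}/2<2\Theta^{1/2}.\tag{B.6}$$

Next let $r=30/m$ and $B=\operatorname{diag}(\min\{\lambda_j,1\}^{1/2})$, so that $\|B\|=1$ and $\|B\|_F^2=\Theta$. Define

$$\mathcal T=\Big\{w:\ \|w\|=r,\ \sum_kk^2w_k^2\le1\Big\}.$$

Suppose that $\|u\|\le1$ and $u'\Gamma u>r^2$. Then $c\,\Gamma^{1/2}u\in\mathcal T$ for some $c\in(0,1)$, so $\|X'u\|\ge\min_{w\in\mathcal T}\|BZ'w\|$. In particular, there is nothing to prove if $\mathcal T$ is empty.

On $\mathcal T$ we have $\sum_k(k^2+r^{-2})w_k^2\le2$. The Cauchy–Schwarz inequality gives

$$\mathbb E\max_{w\in\mathcal T}h'w\le\Big(2\sum_{k\ge1}\frac1{k^2+r^{-2}}\Big)^{1/2}\le(\pi r)^{1/2}.$$

The minimum of $\|BZ'w\|$ over $\mathcal T$ is $r$-Lipschitz in $Z$. By (A.2) and $\Theta\ge m\ge6$, with probability at least $1-e^{-m/8}$,

$$m\min_{w\in\mathcal T}\|BZ'w\|\ge30\{(\Theta-1)^{1/2}-m^{1/2}/2\}-(30\pi m)^{1/2}>2.6\,\Theta^{1/2}.$$

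Together with (B.6), this shows that every such $u$ has $\|X'u\|>\sigma_{2m+1}(X)$. $\square$

### B.3 Proof of Theorem 4.1

A standard Gaussian random walk in $\mathbb R^d$ belongs to $\mathcal P_T(d)$, and for it $S_{d,K}\Rightarrow S_d^0$. The lower limit of the supremum is therefore at least $\alpha$. The statement about $C$ follows from (2.3) and Lemma A.3.

For the upper limit, take any sequence of models. The statistic is scale invariant, so it suffices to bound the rejection probability along a subsequence as in Lemma A.2.

To apply Section 3 to the limit (A.3), let $Q_n$ project on the first $n$ eigenfunctions of $\Gamma$. Let the $W_j^\dagger$ be further independent copies of $W_1$, and define

$$M_n=Q_n\Big(\sum_{j\le n}\lambda_jW_j\otimes W_j+\frac{\lambda_0}{n}\sum_{j\le n}W_j^\dagger\otimes W_j^\dagger\Big)Q_n.$$

Each $M_n$ has the form $XX'$ with $X$ as in (3.1). By the law of large numbers, $\|M_n-M\|_F\to0$ almost surely.

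*Case (a).* Here $\widetilde M=\widehat M$, and $\hat\theta_1\ge\langle\hat u,\Gamma\hat u\rangle-o(1)$ for the leading score $\hat u$. If $\lambda_1=0$, then $M=\Gamma$. It follows that $\langle\hat u,\Gamma\hat u\rangle\to\gamma_1>1/c_{1,\alpha}$ in probability, and the rejection probability tends to zero.

If $\lambda_1>0$, put $M^-=M-\lambda_1W_1\otimes W_1$. By independence, $W_1$ is almost surely not orthogonal to the leading eigenspace of $M^-$ in $\operatorname{ran}\Pi$. Hence $\mu_1(M)>\mu_1(M^-)\ge\mu_2(M)$.

The map $\vartheta(M)=\langle u,\Gamma u\rangle$, where $u$ is the leading unit eigenvector, is therefore almost surely continuous at $M$. Theorem 3.1(ii) gives $\theta_1(\operatorname{span}\{Q_nW_1\})\le_{\rm st}\vartheta(M_n)$. In the limit, $\theta_1(\mathcal W_1)\le_{\rm st}\vartheta(M)$. By the portmanteau theorem,

$$\limsup\mathrm P(S_{1,K}>c_{1,\alpha})\le\mathrm P\big(\vartheta(M)\le1/c_{1,\alpha}\big)\le\mathrm P(S_1^0\ge c_{1,\alpha})=\alpha.$$

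*Case (b).* The operator $\widehat M-\widetilde M$ is nonnegative and has rank at most $d-1$. Since $2m\le K-d+1$, every $u$ with $\|u\|\le1$ and $\widehat Pu=0$ satisfies

$$\langle u,\widetilde Mu\rangle\le\mu_{K+1}(\widehat M)\le\mu_{2m+1}(\widetilde M).\tag{B.7}$$

The rank $r$ of $M$ is almost surely constant. It is at least $d$, because $\lambda_0+\sum_{j\ge d}\lambda_j=1$.

Suppose first that $r\le2m$, so that $\operatorname{ran}M=\mathcal W_r$. Let $\widetilde P$ project on the first $r$ eigenvectors of $\widetilde M$. Then $\widetilde P\Rightarrow P_{\mathcal W_r}$, and (B.7) gives

$$\|(I-\widehat P)\widetilde P\|^2\le\mu_{2m+1}(\widetilde M)/\mu_r(\widetilde M)=o_{\mathrm P}(1).$$

Thus $\widehat P\succeq\widehat P\widetilde P\widehat P=\widetilde P+o_{\mathrm P}(1)$, and $\hat\theta_j\ge\theta_j(\operatorname{ran}\widetilde P)-o_{\mathrm P}(1)$. These lower bounds converge jointly in distribution to $\theta_j(\mathcal W_r)\ge\theta_j(\mathcal W_d)$. The upper limit of the rejection probability is therefore at most $\mathrm P(S_d^0\ge c_{d,\alpha})=\alpha$.

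Suppose next that $r>2m$. For a compact nonnegative operator $A$, define

$$\eta(A)=\sup\{\langle u,\Gamma u\rangle:\ \|u\|\le1,\ \langle u,Au\rangle\le\mu_{2m+1}(A)\}.$$

This function is continuous at $A$ whenever $\mu=\mu_{2m+1}(A)>0$. Indeed, let $\|A-A^\dagger\|\le\epsilon<\mu/2$. A vector that is feasible for either operator becomes feasible for the other after multiplication by $(1-2\epsilon/\mu)^{1/2}$.

Put $\eta_0=(30/(\pi m))^2$. For large $n$, Theorem 3.2 and (2.3) give $\mathrm P(\eta(M_n)>\eta_0+\gamma_{n+1})\le2e^{-m/8}$. By continuity,

$$\mathrm P(\eta(M)>\eta_0)\le2e^{-m/8}\le\alpha.$$

By (B.7), $\|\Gamma^{1/2}(I-\widehat P)\Gamma^{1/2}\|\le\eta(\widetilde M)$. Weyl's inequality then gives, for $j\le d$,

$$\hat\theta_j\ge\gamma_j-\hat\eta\ge\gamma_j(1-\hat\eta/\gamma_d),\qquad\hat\eta=\eta(\widetilde M)+\|\Gamma_T-\Gamma\|.$$

Rejection thus requires $\hat\eta\ge\gamma_d(1-s_d/c_{d,\alpha})$, and this threshold exceeds $\eta_0$ by (b). Since $\hat\eta\Rightarrow\eta(M)$, the upper limit of the rejection probability is at most $\alpha$. $\square$

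### B.4 Proof of Theorem 4.2

Let $\mathbf N$ be the $T\times p$ noise matrix and let $\Sigma=(\beta_{s-t})_{s,t\le T}$. The eigenvalues of $\Sigma$ are bounded away from zero and infinity.

*Part (i).* Condition on the factors and loadings. None of the bounds below depends on them or on $\Omega$.

Fix $\epsilon>0$. The space $C_c^\infty(0,1)\cap\operatorname{ran}\Pi$ is dense in $\operatorname{ran}\Pi$, and $\Gamma$ is compact. So this space has a subspace $\mathcal E_0$, of some finite dimension $m$, with $\|(I-P_{\mathcal E_0})\Gamma^{1/2}\|\le\epsilon$. Extend $\mathcal E_0$ to a subspace $\mathcal E$ of the same space with finite dimension $N>q$.

For $\varphi\in\mathcal E$, put $\varphi_T=T^{-1/2}(\varphi(t/T))_{t\le T}$. Let $\mathcal E_T$ and $\mathcal E_{0,T}$ be the images of $\mathcal E$ and $\mathcal E_0$ under $\varphi\mapsto\Pi_T\varphi_T$. The trapezoidal rule gives $\|\Pi_T\varphi_T-\varphi_T\|=O(T^{-2})$.

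Extend $\varphi$ by zero and let $\omega=\sum_j\beta_j$. Since $\beta$ is even, the $t$th coordinate of $(\Sigma-\omega I)\varphi_T$ is

$$T^{-1/2}\sum_{j\ge1}\beta_j\Big\{\varphi\Big(\frac{t+j}T\Big)-2\varphi\Big(\frac tT\Big)+\varphi\Big(\frac{t-j}T\Big)\Big\}=O(T^{-5/2}).$$

Hence $\|(\Sigma-\omega I)P_{\mathcal E_T}\|=O(T^{-2})$.

Let $\mathcal G$ be the part of $\mathcal E_T$ that is orthogonal to the $q$ factor paths. Its dimension is at least $N-q$ for large $T$. Let $O$ be any orthogonal matrix that equals the identity on $\mathcal G^\perp$. Then

$$O\Sigma O'-\Sigma=O(\Sigma-\omega I)O'-(\Sigma-\omega I)$$

has rank at most $2N$ and norm of order at most $T^{-2}$. The Kullback–Leibler divergence between the laws of $O\mathbf N$ and $\mathbf N$ is $p$ times that between $N(0,O\Sigma O')$ and $N(0,\Sigma)$. It is therefore at most a constant times $p/T^4$. By Pinsker's inequality, the total variation distance tends to zero, uniformly in $O$.

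The matrix $O$ commutes with $\Pi_T$ and fixes the factor paths. Also, the nonzero eigenvalues of $\widehat M$ are almost surely distinct. Replacing $\mathbf N$ by $O\mathbf N$ therefore replaces $\widehat P$ by $O\widehat PO'$.

It follows that $\mathbb E\|\widehat Pe\|^2$ is the same for all unit vectors $e\in\mathcal G$, up to a uniform $o(1)$ term. As $\operatorname{tr}\widehat P\le K$, each of these expectations is at most $K/(N-q)+o(1)$. For $\mathcal G_0=\mathcal G\cap\mathcal E_{0,T}$, we obtain

$$\mathbb E\|\widehat PP_{\mathcal G_0}\|^2\le mK/(N-q)+o(1).$$

The space $\mathcal G_0$ has codimension at most $q$ in $\mathcal E_{0,T}$, and $\|\Gamma_T\|\le1$. Hence

$$\hat\theta_{q+1}^{1/2}=\sigma_{q+1}(\widehat P\Gamma_T^{1/2})\le\|(I-P_{\mathcal E_{0,T}})\Gamma_T^{1/2}\|+\|\widehat PP_{\mathcal G_0}\|\le\epsilon+o(1)+\|\widehat PP_{\mathcal G_0}\|.$$

Letting $T\to\infty$, then $N\to\infty$, and then $\epsilon\to0$ shows that $\hat\theta_d\le\hat\theta_{q+1}\to0$ in probability.

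*Part (ii).* Write $\Sigma=(1+2\beta_1)I-\beta_1L$, where $L$ is tridiagonal with entries $(-1,2,-1)$. The $k$th smallest eigenvalue of $L$ is $4\sin^2(\pi k/(2T+2))$, which lies between $4k^2/(T+1)^2$ and $\pi^2k^2/T^2$. For $E=p^{-1}\mathbf{NN}'-\Sigma$, the Wishart variance formula gives

$$\mathbb E\|L^{-1/2}EL^{-1/2}\|_F^2\le2p^{-1}\{\operatorname{tr}(L^{-1}\Sigma)\}^2=O(T^4/p)\to0.$$

So $(\beta_1-\delta)L\preceq\beta_1L-E\preceq(\beta_1+\delta)L$ for some $\delta=o_{\mathrm P}(1)$.

The first $j$ scores are the eigenvectors belonging to the $j$ smallest eigenvalues of $\beta_1L-E$, compressed to vectors with mean zero. By interlacing, every unit vector $u$ in their span satisfies

$$T^2u'Lu\le(1+o_{\mathrm P}(1))\,\pi^2(j+1)^2.$$

On vectors with mean zero, $u'\Gamma_T^{-1}u=T^2\sum_{t<T}(u_{t+1}-u_t)^2\le T^2u'Lu$. Also $u'\Gamma_Tu\ge1/(u'\Gamma_T^{-1}u)$ by the Cauchy–Schwarz inequality. The minimax principle now gives the bound on $1/\hat\theta_j$. $\square$

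### B.5 Proof of Theorem 5.1

If $\hat d<d^*$, then the test for $d=d^*$ has rejected a true null hypothesis. The second claim thus follows from Theorem 4.1. For the first, it suffices to show that $\hat\theta_{d_N+1}\to0$ in probability when $d_N<\infty$ and $K$ is fixed.

Let $P_S$ project on $\ker\Lambda$, and let $\Omega$ be the covariance of $P_S\nu_t$. Almost surely, $P_S\xi_t=0$. Summability of the autocovariances gives $\mathbb E\|\sum_tx_t\nu_t\|^2\le C_1\|x\|^2$ for all $x\in\mathbb R^T$ and some constant $C_1$. This bound and the ergodic theorem yield

$$\|\Gamma_T^{1/2}\mathbf YP_S\|_F^2=O_{\mathrm P}(T^{-2}),\qquad\|TP_S\mathbf Y^*\mathbf YP_S-\Omega\|=o_{\mathrm P}(1).\tag{B.8}$$

Let $\mathcal V\subset\mathcal H$ be the span of the retained principal directions. The space $\mathbf Y(\mathcal V\cap\ker\Lambda)$ has codimension at most $d_N$ in $\operatorname{ran}\widehat P$. With $0/0=0$, the minimax principle gives

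$$\hat\theta_{d_N+1}\le\sup_{v\in\mathcal V\cap\ker\Lambda}\frac{\|\Gamma_T^{1/2}\mathbf Yv\|^2}{\|\mathbf Yv\|^2}.$$

If $\operatorname{rank}\Omega\ge K$, then $\mu_K(\widehat M)\ge\mu_K(P_S\mathbf Y^*\mathbf YP_S)\ge c/T$ with probability tending to one, for some $c>0$. On that event, $\|\mathbf Yv\|^2\ge c\|v\|^2/T$ for all $v\in\mathcal V$.

If $\operatorname{rank}\Omega<K$, then $P_S\nu_t\in\operatorname{ran}\Omega$ almost surely. We may thus replace $v\in\ker\Lambda$ by its projection on $\operatorname{ran}\Omega$ without changing $\mathbf Yv$. On this finite-dimensional space, the same lower bound follows from (B.8).

In either case, the first part of (B.8) gives $\hat\theta_{d_N+1}=O_{\mathrm P}(1/T)$. $\square$

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society* 6, 170–176.

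Antognini, J. M. and J. Sohl-Dickstein (2018). PCA of high dimensional random walks with comparison to neural network training. arXiv:1806.08805.

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley.

Breitung, J. (2002). Nonparametric tests for unit roots and cointegration. *Journal of Econometrics* 108, 343–363.

Bykhovskaya, A. and V. Gorin (2022). Cointegration in large VARs. *Annals of Statistics* 50, 1593–1617.

Chang, Y., C. S. Kim and J. Y. Park (2016). Nonstationarity in time series of state densities. *Journal of Econometrics* 192, 152–167.

Das Gupta, S., T. W. Anderson and G. S. Mudholkar (1964). Monotonicity of the power functions of some tests of the multivariate linear hypothesis. *Annals of Mathematical Statistics* 35, 200–205.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics* 50, 265–289.

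Halko, N., P.-G. Martinsson and J. A. Tropp (2011). Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review* 53, 217–288.

Hamilton, J. D., X. Ma and J. Xi (2026). Principal component analysis for a mix of stationary and nonstationary variables. arXiv:2608.23732.

Kamae, T., U. Krengel and G. L. O'Brien (1977). Stochastic inequalities on partially ordered spaces. *Annals of Probability* 5, 899–912.

Kingman, J. F. C. (1978). The representation of partition structures. *Journal of the London Mathematical Society* 18, 374–380.

Nielsen, M. Ø., W.-K. Seo and D. Seong (2023a). Inference on the dimension of the nonstationary subspace in functional time series. *Econometric Theory* 39, 443–480.

Nielsen, M. Ø., W.-K. Seo and D. Seong (2023b). Inference on common trends in functional time series. arXiv:2312.00590.

Onatski, A. and C. Wang (2018). Alternative asymptotics for cointegration tests in large VARs. *Econometrica* 86, 1465–1478.

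Onatski, A. and C. Wang (2021). Spurious factor analysis. *Econometrica* 89, 591–614.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34, 335–343.

Taylor, J. E., J. R. Loftus and R. J. Tibshirani (2016). Inference in adaptive regression via the Kac–Rice formula. *Annals of Statistics* 44, 743–770.
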